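# ADAPTIVE LOCALIZED MODEL SELECTION FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

Localized cross validation is known to identify the better of two regression procedures at a point if its neighborhood and splitting ratio are matched to unknown features of the candidates. We give a method that needs no such knowledge. It is consistent without convergence rates, norm conditions, or a design density, and it requires only that one candidate be the closer one more than half of the time. We also determine how early the ranking must stabilize, and over which families of distributions consistent selection is possible.

## 1. INTRODUCTION

Two regression procedures may each be the more accurate one in part of the predictor space, and it is then natural to choose between them point by point. Yang (2008) introduced localized cross validation (L-CV) for this purpose and proved that it selects the locally better procedure with probability tending to one. Two difficulties limit that result.

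1. The validation neighborhood must be small enough to preserve the local ranking and large enough to reveal it. Both bounds depend on unknown quantities, and the theory of a data-driven choice was left open.
2. One candidate must have the smaller local loss with probability tending to one. This can fail even for nested linear models.

We remove both difficulties. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with $Y_i=f(X_i)+\varepsilon_i$, where $X_i$ has an arbitrary distribution $\mu$ on $R^d$. We assume that $E(\varepsilon_i\mid X_i)=0$ and that $E(|\varepsilon_i|^s\mid X_i)$ is bounded for some unknown $s\in(1,2]$. Fix $x_0$ in the support of $\mu$ and put $\theta=f(x_0)$. Let $B(r)$ be the closed ball of radius $r$ about $x_0$, and let $\|\cdot\|_{p,r}$ be the $L_p$ norm under $\mu$ conditioned on $B(r)$. From $m$ observations, procedures $\delta_1,\delta_2$ produce fits $\hat f_{1,m},\hat f_{2,m}$. Write

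$$a_m=\hat f_{1,m}(x_0),\quad b_m=\hat f_{2,m}(x_0),\quad e_{1,m}=|a_m-\theta|,\quad e_{2,m}=|b_m-\theta|,\quad D_m=|a_m-b_m|.$$

L-CV trains on $n_1$ observations, validates on those of the other $n_2$ that fall in $B(r_n)$, and votes over splits. Theorem 1 of Yang (2008) assumes that there are radii $\eta_m>0$ such that the following statements hold for every nonincreasing sequence $0<\tilde\eta_m\le\eta_m$, with $\ell_{j,m}=\|\hat f_{j,m}-f\|_{2,\tilde\eta_m}$.

**(Y1)** With the better procedure labeled $\delta_1$, for each $\epsilon>0$ there is $c>0$ such that $P(\ell_{2,m}\ge(1+c)\ell_{1,m})\ge1-\epsilon$ for large $m$.

**(Y2)** The ratios $\ell_{1,m}/p_m$ and $\ell_{2,m}/q_m$ and their reciprocals are $O_p(1)$, where $p_m,q_m$ are positive and nonincreasing.

**(Y3)** $\|\hat f_{j,m}-f\|_\infty=O_p(A_m)$ and $\|\hat f_{j,m}-f\|_{4,\tilde\eta_m}/\ell_{j,m}=O_p(M_m)$.

For a design density bounded away from zero near $x_0$, the theorem gives consistency of L-CV if

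$$n_2r_n^dM_{n_1}^{-4}\to\infty,\qquad \frac{\sqrt{n_2r_n^d}\,\max(p_{n_1},q_{n_1})}{1+A_{n_1}}\to\infty,\qquad r_n\le\eta_n. \tag{1}$$

The strongest extension known to us is the targeted CV of Zhang, Ding, and Yang (2023). It allows general weights, shrinking margins, and rankings that change with the sample size, and it drops the sup-norm and upper rate bounds. It still needs a ranking that holds with probability tending to one, an $L_4$–$L_2$ comparison, and a split matched to a lower rate bound. Zhou, Li, Yao, and Huang (2026) prove consistency of local winner estimation for two fixed fitted predictors, for which the gap does not shrink with $n$.

The paper proceeds as follows. Section 2 illustrates the two difficulties, and Section 3 constructs intervals for $\theta$. Section 4 gives the method and the main theorem. In Yang's setting this removes (Y3), the density assumption, and all of (1) at almost every point. Section 5 treats changing rankings and the limits of local selection, and Section 6 concludes. Proofs are in the Appendix.

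## 2. TWO MOTIVATING ILLUSTRATIONS

### 2.1. Nested Linear Models

Let $f$ be constant, and let $X$ and $\varepsilon$ be independent standard normal variables. Let $\delta_1$ fit a constant and $\delta_2$ a straight line by least squares. Given the design, $a_m-\theta$ and $b_m-a_m$ are independent centered normal variables. The standard deviation of the second is $|x_0-\bar X|/\hat\sigma_X$ times that of the first, where $\hat\sigma_X^2=m^{-1}\sum(X_i-\bar X)^2$. The formula for bivariate normal quadrant probabilities gives

$$P(e_{1,m}<e_{2,m})=\frac12+\frac1\pi E\arctan\frac{|x_0-\bar X|}{2\hat\sigma_X}\ \longrightarrow\ \frac12+\frac1\pi\arctan\frac{|x_0|}{2}.$$

The smaller model wins more than half of the time at every $x_0$ and every $m\ge2$. But the limit is below one, so taking very small radii shows that (Y1) fails at every $x_0$. Theorem 1 below applies at all of these points.

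### 2.2. Failure of Any Preassigned Tuning

Let $X$ be uniform on $[-1,1]$, $f\equiv0$, and $x_0=0$, with standard normal errors. Take any nonrandom tuning with $n_1\to\infty$, $r_n\le1$, and $n_2r_n\to\infty$. Choose $w_m\downarrow0$ so fast that $w_{n_1}/r_n\to0$, and set

$$\hat f_{1,m}(x)=m^{-1/3}+\min(|x|/w_m,1),\qquad \hat f_{2,m}(x)=2m^{-1/3}.$$

Then (Y1)–(Y3) hold with $\eta_m=w_mm^{-1/3}/2$ and $A_m=M_m=1$, and $\delta_1$ is better. On $B(r_n)$, however, the average squared prediction errors tend to 2 for $\delta_1$ and to 1 for $\delta_2$. Each split, and hence the vote, selects the wrong procedure with probability tending to one.

## 3. THREE APPROACHES TO LOCATING THE TARGET

We evaluate the fits only at $x_0$, which makes $\eta_m$ irrelevant, and compare them against an interval of plausible values of $\theta$. Fix integers $\omega_n\ge3$ with $\omega_n\to\infty$ and $n/\omega_n\to\infty$, for instance $\omega_n=\lceil\log n\rceil+2$.

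### 3.1. Local Averaging

Let $N=\lfloor\sqrt n\rfloor$ and $R_n=\min_{i\le N}|X_i-x_0|$. Let $T_n$ be the average of the $Y_i$ with $i>N$ and $X_i\in B(R_n)$, or zero if there are none. Put $\varphi(r)=1/\log(e+1/r)$ and $\varphi(0)=0$. Let $I_n^{(1)}$ be the closed interval with center $T_n$ and half-width $\varphi(R_n)+1/\log n$.

### 3.2. Disagreement between the Candidates

If the two errors differ by a fixed factor, both are at most a constant times the observable quantity $D_m$. The candidates can therefore certify their own accuracy.

Let $L_n=2\lfloor\log\omega_n\rfloor-1$, which is odd and at most $\omega_n$. Fit both procedures on $L_n$ disjoint blocks of size $\lfloor n/L_n\rfloor$, obtaining $a^{(k)},b^{(k)},D^{(k)}$. For a function $g\ge0$ define

$$I_n[g]=\Big[\operatorname{med}_k\{a^{(k)}-g(D^{(k)})\},\ \operatorname{med}_k\{a^{(k)}+g(D^{(k)})\}\Big].$$

This merges intervals by majority (cf. Gasparin and Ramdas, 2024). The choice $g(D)=\sqrt D$ defines $I_n^{(2)}$.

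### 3.3. Disagreement on Its Own Scale

The choice $g(D)=L_nD$ defines $I_n^{(3)}$. When the candidates converge at polynomial rates, this interval is short enough to allow training sizes close to $n$.

## 4. ADAPTIVE LOCALIZED CROSS VALIDATION SELECTION

Let $I_n$ be a nonempty compact interval computed from the data. We use one of two scores:

$$S(a,b;t)=\operatorname{sign}(|b-t|-|a-t|)\quad\text{(voting)},\qquad S(a,b;t)=(b-t)^2-(a-t)^2\quad\text{(averaging)}.$$

Both are monotone in $t$. At $t=T_n$, the averaging score is the difference between the mean squared prediction errors of $b$ and $a$ on the local responses.

For each power of two $m\le n/\omega_n$, fit the procedures on $K_m=\lfloor n/m\rfloor$ disjoint blocks of size $m$. Let $S^-_{m,k}$ and $S^+_{m,k}$ be the smaller and the larger score of block $k$ at the two endpoints of $I_n$. Put $\tau_m=1/\log K_m<1$. We say that $m$ *decides for* $\delta_1$ or for $\delta_2$, respectively, if

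$$\sum_k\big(S^-_{m,k}-\tau_m|S^-_{m,k}|\big)>0\qquad\text{or}\qquad\sum_k\big(S^+_{m,k}+\tau_m|S^+_{m,k}|\big)<0. \tag{2}$$

These events are disjoint. *Adaptive localized CV* (AL-CV) follows the largest deciding size $\hat m$, and it selects $\delta_1$ if no size decides. The interval and the blocks may use the same observations.

Judging small-sample fits against a large-sample estimate is an idea from resampling (Hall, 1990; Politis and Romano, 1994). Data-driven subsample sizes appear in Bickel and Sakov (2008) and Hanneke and Moran (2026), and Luo and Barber (2024) evaluate algorithms on disjoint blocks. Reaching eventually correct decisions through shrinking intervals goes back to Cover (1973). The point of (2) is that a size too large to be resolved abstains, so the ranking can be read at the largest size that can be resolved.

**DEFINITION 1.** *Procedure $\delta_1$ is closer at $x_0$ if $P(e_{1,m}<e_{2,m})>1/2$ for all large $m$. It has smaller risk at $x_0$ if $Ee_{1,m}^2<Ee_{2,m}^2<\infty$ for all large $m$. The same terms apply with the labels exchanged.*

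The first notion is that of Pitman (1937). Neither notion involves a margin, so the advantage may vanish arbitrarily fast.

**DEFINITION 2.** *The sequence $I_n$ is a reference interval if $P(\theta\in I_n)\to1$ and its length tends to zero in probability.*

**DEFINITION 3.** *The point $x_0$ is regular if, as $r\downarrow0$, we have $\|f-\theta\|_{1,r}\to0$ and $\|\hat f_{j,m}-f\|_{2,r}\to e_{j,m}$ almost surely for every $j$ and $m$.*

A support point at which $f$ and the fits are continuous is regular. If they are only locally square integrable, with the fits jointly measurable in the data and $x$, then $\mu$-almost every point is regular. This follows from the Lebesgue–Besicovitch differentiation theorem and Fubini's theorem.

The first of the following conditions ranks the candidates. The other two are alternatives to each other.

**Condition 1.** For voting, one procedure is closer at $x_0$. For averaging, one procedure has smaller risk at $x_0$, and for some $\gamma\in(1,2]$, some $C<\infty$, and all large $m$,
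$$\big(E|e_{2,m}^2-e_{1,m}^2|^\gamma\big)^{1/\gamma}\le C\,E|e_{2,m}^2-e_{1,m}^2|.$$
In either case we call that procedure the better one.

**Condition 2.** $|f(x)-\theta|\le\varphi(|x-x_0|)$ for all $x$ in some neighborhood of $x_0$.

**Condition 3.** Both $e_{1,m}$ and $e_{2,m}$ tend to zero in probability, and for some $c>0$ and all large $m$,
$$P\big(D_m\ge c\max(e_{1,m},e_{2,m})\big)\ge 1/2+c. \tag{3}$$

**THEOREM 1.** *Under Condition 1, AL-CV with any reference interval selects the better procedure with probability tending to one. Moreover, $I_n^{(1)}$ is a reference interval under Condition 2, and $I_n^{(2)}$ is a reference interval under Condition 3.*

**COROLLARY 1.** *Let $x_0$ be regular, and assume (Y1) and (Y2). Voting AL-CV selects the procedure that is better in the sense of (Y1) with probability tending to one, using $I_n^{(2)}$ if $\max(p_m,q_m)\to0$ and $I_n^{(1)}$ otherwise. Under Condition 2, $I_n^{(1)}$ serves in both cases.*

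Condition 2 holds whenever $f$ is Hölder continuous at $x_0$, whatever the exponent and constant. Thus one fully specified rule is consistent for all such $f$, all designs, and all pairs of procedures of which one is closer. This includes both examples of Section 2.

Without smoothness, Corollary 1 replaces knowledge of $\eta_m,p_m,q_m,A_m,M_m$ by knowledge of whether both candidates converge. Section 5.2 shows that this last piece of information cannot simply be dropped.

The averaging version addresses the pointwise risk comparison that defines the preference region of Yang (2008). Apply it with $I_n^{(1)}$ at every $x$. By dominated convergence, among the points where Conditions 1 and 2 hold, the expected $\mu$-measure of those that are misclassified tends to zero. No entropy condition on the region is needed.

## 5. THE LIMITS OF LOCALIZED SELECTION

### 5.1. Rankings That Change with the Sample Size

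Theorem 1 concerns a fixed distribution, and in that generality $\hat m$ may grow slowly. Following Zhang et al. (2023), we now let the distribution and the procedures depend on $n$, and we assume a stable ranking only for $l_n\le m\le n$.

Fix $0<c<1/2$, $\alpha>0$, and integers $l_n\le n$ with $l_n\to\infty$. Let $\mathcal C_n$ contain every distribution and pair of procedures for which, with the better procedure labeled $\delta_1$,

$$P\big(e_{2,m}-e_{1,m}\ge cm^{-\alpha},\ e_{2,m}\le m^{-\alpha}/c\big)\ge1/2+c,\qquad l_n\le m\le n. \tag{4}$$

The labeling is of course not known to the selection method.

**THEOREM 2.** *Selection that is consistent uniformly over $\mathcal C_n$ is possible if and only if $l_n=o(n)$. In that case, take $\omega_n\le n/(2l_n)$ and any $I_n\subseteq I_n^{(3)}$. For all large $n$, uniformly over $\mathcal C_n$, voting AL-CV has $\hat m>n/(2\omega_n)$ and selects the better procedure, except with probability at most*
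$$\exp(-2c^2L_n)+\exp(-c^2\omega_n/2).$$

The rule uses neither $c$ nor $\alpha$, and the bound does not involve $d$ or the smoothness of $f$. For comparison, suppose the design density is bounded and the ranking extends only to radius $m^{-\xi}$. Then (1), like the corresponding requirement of Zhang et al. (2023), forces
$$n_1=o\big(n^{1/(2\alpha+\xi d)}\big).$$
With $\alpha=2/5$, $\xi=1/5$, and $d=6$, those results need the ranking to have settled by a sample size $o(\sqrt n)$. Theorem 2 needs only $o(n)$.

One rule can have both guarantees. Under (3), $I_n^{(3)}$ covers $\theta$ with probability tending to one, as shown in the proof of Theorem 1. Use $I_n^{(1)}\cap I_n^{(3)}$, replaced by $I_n^{(3)}$ when the intersection is empty. Theorem 2 applies to this interval, and it is a reference interval under Condition 2 and (3).

### 5.2. Necessity of a Reference Interval

By a *selection method* we mean any measurable, possibly randomized rule that, at sample size $n$, depends on the procedures only through their behavior on samples of size at most $n$. This includes L-CV with any data-driven tuning.

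**THEOREM 3.** *Let $\mathcal P$ be a family of distributions. Suppose that under each of them $f$ is bounded, $x_0$ is in the support of $\mu$, and $\|f-\theta\|_{1,r}\to0$ as $r\downarrow0$. The following statements are equivalent.*

*(a) Some possibly randomized sequence $I_n$ is a reference interval under every $P\in\mathcal P$.*

*(b) Some selection method is consistent for every $P\in\mathcal P$ and every pair of procedures of which one is closer at $x_0$.*

*(c) Some selection method is consistent for every $P\in\mathcal P$ and every pair for which $x_0$ is regular and (Y1)–(Y3) hold with $A_m=M_m=1$.*

Thus, whenever any method succeeds adaptively under Yang's assumptions, AL-CV with a suitable interval succeeds under the much weaker closeness ranking. Continuity of $f$ alone is not enough for either.

**PROPOSITION 1.** *Let $X$ be uniform on $[-1,1]$ and $x_0=0$, with independent standard normal errors. Let $\mathcal P$ correspond to all continuous $f$. Then (a)–(c) fail. There is even one fixed pair of procedures that satisfies (Y1) for every continuous $f$, with the better one depending on $f$, for which no method is consistent throughout $\mathcal P$.*

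## 6. CONCLUDING REMARKS

Consistent selection at a point does not require knowing how fast the candidates converge or how far their ranking extends. It suffices to have a shrinking confidence interval for $f(x_0)$, however slowly it shrinks. Such an interval is also necessary if one method is to handle all pairs of candidates. When both candidates converge and satisfy (3), they supply the interval themselves.

Our results concern the loss at a point and do not replace targeted CV for a general weighted loss. Corollary 1 leaves out irregular points. When a ranking is known to hold with probability tending to one on a wide ball, (1) may allow $n_1$ of order $n$, which Theorem 2 does not provide. Finally, the thresholds here were chosen for generality, and their calibration in small samples remains to be studied.

## APPENDIX

We use two standard inequalities. By Hoeffding's inequality, an average of $K$ independent indicators deviates from its mean by at least $u$ in a specified direction with probability at most $e^{-2Ku^2}$. By von Bahr and Esseen (1965), independent centered variables satisfy
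$$E\Big|\sum_kZ_k\Big|^\gamma\le2\sum_kE|Z_k|^\gamma,\qquad 1\le\gamma\le2. \tag{A.1}$$

Write $J(\rho)=[\theta-\rho,\theta+\rho]$. If more than half of the block intervals defining $I_n[g]$ contain $\theta$, then so does $I_n[g]$. If more than half lie in $J(\rho)$, then so does $I_n[g]$. Note also that the maps $x\mapsto x\pm\tau_m|x|$ are increasing.

In the consistency proofs we take $\delta_1$ to be better. The other case is symmetric, because the default decision is never used and the bounds for $I_n[g]$ involve only $D_m$ and $\max_je_{j,m}$.

**Proof of Theorem 1.** Put $W_m=S(a_m,b_m;\theta)$. There is $m_0$ such that for $m\ge m_0$,
$$EW_m>0,\qquad (E|W_m|^\gamma)^{1/\gamma}\le CE|W_m|.$$
For averaging this is Condition 1. For voting it holds with $\gamma=C=2$, because $|W_m|\le1$ and $P(W_m=1)>1/2$.

*No large size decides wrongly.* Let $m\ge m_0$. Let $W_{m,k}$ be the score of block $k$ at $\theta$, and put $V_k=W_{m,k}+\tau_m|W_{m,k}|$. If $\theta\in I_n$, then $S^+_{m,k}\ge W_{m,k}$, so a decision for $\delta_2$ implies $\sum_kV_k<0$. The $V_k$ are i.i.d., with
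$$EV_k\ge\tau_mE|W_m|>0,\qquad (E|V_k-EV_k|^\gamma)^{1/\gamma}\le4CE|W_m|.$$
Markov's inequality and (A.1) give
$$P\Big(\sum_kV_k<0\Big)\le2(4C)^\gamma K_m^{1-\gamma}(\log K_m)^\gamma\le C'K_m^{-(\gamma-1)/2}.$$
List the sizes in decreasing order, with index $i=0,1,\ldots$. The $i$th has $K_m\ge2^i\omega_n$. Summing the geometric series, we obtain
$$P(\text{some }m\ge m_0\text{ decides for }\delta_2)\le P(\theta\notin I_n)+C''\omega_n^{-(\gamma-1)/2}\to0. \tag{A.2}$$

*Some large size decides correctly.* Fix a power of two $m\ge m_0$, and let $U=\min_{t\in J(\rho)}S(a_m,b_m;t)$. For voting,
$$EU\ge2P(e_{2,m}-e_{1,m}>2\rho)-1.$$
For averaging, $U=W_m-2\rho D_m$, which is integrable. In either case we can fix $\rho>0$ with $EU>0$.

With probability tending to one, $I_n\subseteq J(\rho)$. On this event,
$$\frac1{K_m}\sum_k\big(S^-_{m,k}-\tau_m|S^-_{m,k}|\big)\ge\frac1{K_m}\sum_k\big(U_k-\tau_m|U_k|\big),$$
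where $U_k$ is the value of $U$ for block $k$. As $n\to\infty$, we have $K_m\to\infty$ and $\tau_m\to0$, so the right side tends to $EU$ in probability. Hence, with probability tending to one, $\hat m$ exists and is at least $m_0$. Together with (A.2), this proves consistency.

*The interval $I_n^{(1)}$.* Let $F(r)=\mu(B(r))$. Because $P(F(|X_1-x_0|)<u)\le u$, a union bound gives
$$P(F(R_n)<n^{-3/4})\le n^{-1/4}.$$
Also $R_n\to0$ in probability, because $x_0$ is in the support. Given $R_n$, the number of terms in $T_n$ is binomial with parameters $n-N$ and $F(R_n)$. By Chebyshev's inequality, it exceeds $n^{1/4}/4$ with probability tending to one.

Applying (A.1) with exponent $s$, conditionally on the design, shows that the average of the errors in $T_n$ is $o_p(1/\log n)$. Under Condition 2, each term of $T_n$ has $|f(X_i)-\theta|\le\varphi(R_n)$ once $R_n$ is small. Thus $P(\theta\in I_n^{(1)})\to1$. The length tends to zero in probability because $R_n$ does.

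Suppose instead only that $x_0$ is regular. Given $R_n$ and the indices entering $T_n$, the average of the $|f(X_i)-\theta|$ has mean $\|f-\theta\|_{1,R_n}$, which tends to zero in probability. So $T_n\to\theta$ in probability, and
$$P\big(I_n^{(1)}\subseteq J(\rho)\big)\to1\quad\text{for every }\rho>0. \tag{A.3}$$

*The intervals $I_n^{(2)}$ and $I_n^{(3)}$.* Both $L_n$ and the block size $m=\lfloor n/L_n\rfloor$ tend to infinity. Under Condition 3, the event $\{c\max_je_{j,m}\le D_m\le c^2\}$ eventually has probability at least $1/2+c/2$. On this event,
$$|a_m-\theta|\le D_m/c\le\sqrt{D_m}.$$
By Hoeffding's inequality, more than half of the block intervals contain $\theta$ with probability tending to one.

For each $\rho>0$, a given block interval lies in $J(\rho)$ with probability tending to one. By Markov's inequality, the same is true of a majority of them. Hence $I_n^{(2)}$ is a reference interval.

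Under (3) alone, each block interval of $I_n^{(3)}$ contains $\theta$ with probability at least $1/2+c$ once $n$ is large and $L_n\ge1/c$. Therefore $P(\theta\in I_n^{(3)})\to1$. ∎

**LEMMA A.1.** *Suppose that $x_0$ is regular and that (Y1) and (Y2) hold. Then $\max_je_{j,m}=O_p(q_m)$, and for some $c>0$ and all large $m$,*
$$P\big(e_{2,m}-e_{1,m}\ge cq_m,\ e_{2,m}\le q_m/c\big)\ge1/2+c. \tag{A.4}$$

**Proof.** By regularity, there are $r'_m>0$ such that for every $0<r\le r'_m$,
$$P\Big(\max_j\big|\|\hat f_{j,m}-f\|_{2,r}-e_{j,m}\big|>q_m/m\Big)\le1/m.$$
Apply (Y1) and (Y2) with $\tilde\eta_m=\min_{i\le m}\min(r'_i,\eta_i)$. They give $\max_j\ell_{j,m}=O_p(q_m)$, which proves the first claim. They also give $\zeta\in(0,1)$ such that, for large $m$, with probability at least $4/5$,
$$\ell_{1,m}\le(1-\zeta)\ell_{2,m},\qquad \zeta q_m\le\ell_{2,m}\le q_m/\zeta.$$
With probability at least $4/5-1/m$, we then have
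$$e_{2,m}-e_{1,m}\ge(\zeta^2-2/m)q_m,\qquad e_{2,m}\le(1/\zeta+1/m)q_m.$$
Take $c=\zeta^2/4$. ∎

**LEMMA A.2.** *Let $m$ be a size used by voting AL-CV. If $P(e_{2,m}-e_{1,m}>2\rho)\ge1/2+c$ and $\tau_m<c$, then*
$$P\big(I_n\subseteq J(\rho)\text{ and }m\text{ does not decide for }\delta_1\big)\le e^{-c^2K_m/2}.$$

**Proof.** By Hoeffding's inequality, outside an event of the stated probability, a fraction at least $1/2+c/2$ of the blocks have $e_{2,m}-e_{1,m}>2\rho$. If $I_n\subseteq J(\rho)$, these blocks have $S^-_{m,k}=1$. The other blocks have $S^-_{m,k}\ge-1$. The first sum in (2) is then at least $K_m(c-\tau_m)>0$. ∎

**Proof of Corollary 1.** By (A.4), $\delta_1$ is closer. Theorem 1 thus gives the assertion under Condition 2.

On the event in (A.4), $D_m\ge e_{2,m}-e_{1,m}\ge c^2\max_je_{j,m}$, so (3) holds with constant $c^2$. If $\max(p_m,q_m)\to0$, Lemma A.1 gives the rest of Condition 3, and Theorem 1 applies again.

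Otherwise $q=\inf_mq_m>0$, because $q_m$ is nonincreasing and (Y1) and (Y2) imply $p_m=O(q_m)$. Let $m^*$ be the largest power of two not exceeding $n/\omega_n$. Both $m^*$ and $K_{m^*}$ tend to infinity. Apply Lemma A.2 at $m^*$ with $\rho=cq/3$, using (A.3) and (A.4). With probability tending to one, $m^*$ decides for $\delta_1$. ∎

**Proof of Theorem 2.** Suppose that $l_n=o(n)$. With $m^*$ as above and $m'=\lfloor n/L_n\rfloor$, we have
$$l_n\le n/(2\omega_n)<m^*\le m'\le n,\qquad m'\ge n/(2L_n).$$
By (4) and Hoeffding's inequality, except with probability $e^{-2c^2L_n}$, more than half of the blocks of size $m'$ have both errors at most $(m')^{-\alpha}/c$. In that case $I_n\subseteq I_n^{(3)}\subseteq J(\rho_n)$, where $\rho_n=(1+2L_n)(m')^{-\alpha}/c$. Since $L_n\le2\log\omega_n$,
$$\rho_n(m^*)^\alpha\le c^{-1}(1+2L_n)(2L_n/\omega_n)^\alpha\to0.$$
So for large $n$ we have $2\rho_n<c(m^*)^{-\alpha}$ and $\tau_{m^*}<c$. Lemma A.2 at $m^*$, with $K_{m^*}\ge\omega_n$, gives the stated bound.

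For the converse we use a two-point argument. The obstruction, a bounded number of independent training samples, is of the kind studied by Luo and Barber (2024). Take $x_0=0$, $X$ uniform on $[-1,1]$ (along the first coordinate axis if $d>1$), and standard normal errors. Let $f(x)=\pm\beta x$ with $\beta=\kappa/\sqrt{l_n}$, so that $\theta=0$ under both signs. Put $H_m=\sum_{i\le m}X_iY_i$ and define
$$(a_m,b_m)=\begin{cases}(0,m^{-\alpha})&\text{if }H_m>0,\\ (m^{-\alpha},0)&\text{otherwise.}\end{cases}$$

The summands of $H_m$ have mean $\pm\beta/3$ and variance $1/3+4\beta^2/45$. By Chebyshev's inequality, for $m\ge l_n$, the probability that $H_m$ does not have the sign of its mean is at most
$$\frac3{m\beta^2}+\frac4{5m}\le\frac3{\kappa^2}+\frac1{l_n}.$$
For a suitable fixed $\kappa$ and large $n$, this is at most $1/2-c$. Both distributions then belong to $\mathcal C_n$, with the same pair of procedures and opposite winners.

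The Kullback–Leibler divergence between the two sample laws is $\Delta_n=2\kappa^2n/(3l_n)$. The larger error probability of any test between them is at least $e^{-\Delta_n}/4$ (Tsybakov, 2009, Thm. 2.2). This does not tend to zero unless $l_n=o(n)$. ∎

**Proof of Theorem 3.** Theorem 1 shows that (a) implies (b), and Lemma A.1 shows that (b) implies (c). Fix a method as in (c). We construct a reference interval from it in four steps.

*Step 1: Constant procedures.* A sequence of pairs $(u_m,v_m)$ defines procedures $\hat f_{1,m}\equiv u_m$ and $\hat f_{2,m}\equiv v_m$. Fix $P\in\mathcal P$. Suppose that, from some index on, $|u_m-\theta|$ and $|v_m-\theta|$ are positive and nonincreasing, and that their ratio stays on one side of 1 and bounded away from it.

Because $f$ is bounded, $\|f-\theta\|_{4,r}\to0$, and so $x_0$ is regular. For large $m$, choose $\eta_m$ such that this norm is at most $m^{-1}\min(|u_m-\theta|,|v_m-\theta|)$ for all $r\le\eta_m$. The triangle inequality then gives (Y1)–(Y3) with $A_m=M_m=1$. The method therefore selects the nearer sequence with probability tending to one.

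*Step 2: An initial segment that controls all later errors.* This step adapts the locking-sequence argument of Blum and Blum (1975). Call a nonempty sequence of rational pairs *admissible* if $0<2|u_m-\theta|\le|v_m-\theta|$ throughout and both distances are nonincreasing. For a finite sequence $h$ of length $|h|<N$, let $h(u,v)_N$ denote $h$ followed by $N-|h|$ copies of $(u,v)$. At sample size $N$, the method depends on the procedures only through their first $N$ pairs.

We claim that there is a finite admissible $h$ such that
$$P\big(\text{the method at sample size }N\text{ selects }\delta_2\text{ for }h(u,v)_N\big)\le1/3 \tag{A.5}$$
whenever $N>|h|$ and $h(u,v)_N$ is admissible. If not, every finite admissible sequence has a strictly longer admissible extension at whose length the error probability exceeds $1/3$. Repeated extension gives an infinite admissible sequence with error probability above $1/3$ infinitely often. This contradicts Step 1.

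*Step 3: Countably many confidence sets.* Let $\lambda=(h,k)$, where $h$ is any finite sequence of rational pairs and $k$ is a positive integer. Consider the dyadic cells $[z,z+w)\subseteq[-k,k)$ with $w=2^{-i}$ and $k\le i\le\log n$. Associate with each cell the two pairs
$$(u,v)=(z+2w,\,z+5w)\qquad\text{and}\qquad(u,v)=(z-w,\,z-4w).$$

Let $N=\lfloor\sqrt n\rfloor$. Run the method for $h(u,v)_N$ independently on $N$ disjoint samples of size $N$. Discard the cell if, for at least one of its two pairs, more than half of the runs select $\delta_2$. If $N\le|h|$, discard nothing. Let $C_{\lambda,n}$ be $[-k,k)$ with the discarded cells removed. This construction does not depend on $P$.

Fix $\lambda$, $P$, and a dyadic width $w\le2^{-k}$. If a cell of this width is at distance more than $5w$ from $\theta$, then one of its pairs has $0<|v-\theta|<|u-\theta|$. By Step 1 and Markov's inequality, that cell is discarded with probability tending to one. There are finitely many cells of width $w$, so $P(C_{\lambda,n}\subseteq J(6w))\to1$. Since $w$ can be arbitrarily small,
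$$P\big(C_{\lambda,n}\subseteq J(\rho)\big)\to1\quad\text{for every }\lambda\text{ and every }\rho>0. \tag{A.6}$$

Next take $h$ from Step 2. Choose $k>|\theta|$ so large that $5\cdot2^{-k}$ is below both distances in the last pair of $h$. At each level exactly one cell contains $\theta$, and both of its pairs satisfy
$$w\le|u-\theta|\le2w,\qquad 4w\le|v-\theta|\le5w.$$
These extensions of $h$ are admissible. By (A.5) and Hoeffding's inequality, for this $\lambda$,
$$P(\theta\notin C_{\lambda,n})\le2(\log n)e^{-N/18}\to0. \tag{A.7}$$

*Step 4: Merging.* Enumerate the indices as $\lambda_1,\lambda_2,\ldots$. Let $\hat\nu$ be the largest $\nu\le n$ for which $\bigcup_{i\le\nu}C_{\lambda_i,n}$ has diameter at most $1/\nu$, where the empty set has diameter zero. Let $I_n$ be the closed convex hull of that union. If there is no such $\nu$, or if the union is empty, put $I_n=\{0\}$.

By (A.6), $P(\hat\nu\ge\nu)\to1$ for every fixed $\nu$. The length of $I_n$ therefore tends to zero in probability. Also, with probability tending to one, the union includes the set in (A.7), so $P(\theta\in I_n)\to1$. This holds for every $P\in\mathcal P$, which proves (a). ∎

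**Proof of Proposition 1.** We first show that no test of $f(0)=0$ against $f(0)\ne0$ is consistent for every continuous $f$. The argument combines a perturbation in the manner of Bahadur and Savage (1956) with a topological approach to testing (cf. Dembo and Peres, 1994).

Suppose that such a test exists, and let $\pi_n(f)$ be its acceptance probability. The Kullback–Leibler divergence between the sample laws under $f$ and $g$ is $n\|f-g\|_{L_2(\mu)}^2/2$. By Pinsker's inequality, $\pi_n$ is continuous in $L_2(\mu)$.

The continuous functions that vanish at zero form a Banach space under the sup norm. This space is the union of the closed sets
$$\{f:\pi_n(f)\ge3/4\text{ for all }n\ge k\},\qquad k=1,2,\ldots.$$
By Baire's theorem, one of these sets contains a closed ball with some center $g$ and radius $\epsilon>0$. The functions $g(x)+\epsilon\min(|x|/w,1)$ lie in this ball and converge to $g+\epsilon$ in $L_2(\mu)$ as $w\downarrow0$. Hence $\pi_n(g+\epsilon)\ge3/4$ for all $n\ge k$, although $g+\epsilon$ does not vanish at zero. This contradicts consistency.

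A reference interval would give a consistent test, by accepting when $0\in I_n$. So (a) fails, and by Theorem 3 so do (b) and (c).

Finally, let $\hat f_{1,m}\equiv0$. Let $\hat f_{2,m}$ be the constant equal to the average response over $|X_i|\le m^{-1/3}$, or zero if there is no such observation. This average is consistent for $f(0)$.

If $f(0)\ne0$, take $\eta_m=1/m$. Then $\ell_{1,m}\to|f(0)|$ and $\ell_{2,m}\to0$ in probability, so $\delta_2$ is better in the sense of (Y1).

If $f(0)=0$, then $P(e_{2,m}>0)\to1$. By continuity we can choose $\eta_m$ so that $\sup_{|x|\le\eta_m}|f(x)|\le e_{2,m}/3$ with probability tending to one. On this event $\ell_{2,m}\ge2\ell_{1,m}$, so $\delta_1$ is better.

Consistent selection for this pair would therefore be a consistent test of $f(0)=0$, which does not exist. ∎
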